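# Hardness of the Stopping Condition for Expected Improvement and the Cost of Stopping Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization with expected improvement (EI) is commonly stopped once the maximum of EI falls below a threshold. We show that this condition cannot be checked in polynomial time, even roughly. Under the exponential time hypothesis, for the squared exponential, Matérn and every other Gaussian scale mixture kernel, a posterior that is nearly certain everywhere cannot be told from one with a constant standard deviation somewhere. For a suitable length scale, that constant is arbitrarily close to the prior standard deviation, and for the squared exponential kernel this extreme problem is NP-hard. In particular, EI and the upper confidence bound have no constant-factor approximation.

Changing the stopping rule does not help. There are data sets that already determine the objective uniformly, on which every correct polynomial-time algorithm must request nearly $d^J$ further evaluations. Here $d$ is the dimension and $J$ grows without bound as the tolerance shrinks. For the squared exponential kernel, we give a polynomial-time algorithm that discards the data and needs only $O(d^{J+2})$ evaluations.

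## 1. Introduction

Tuning a learning algorithm or an engineering design often means maximizing an unknown function through costly, noisy evaluations. Bayesian optimization (BO) fits a Gaussian process to the evaluations made so far and chooses the next one by maximizing an acquisition function, most often the expected improvement.

Nguyen et al. (2017) raised two practical questions about EI. The first is computational. They prefer the best observation $y^{\max}$ as the incumbent, because the alternative $\mu^{\max}$ requires a global optimization that becomes costly and unreliable in high dimension. The second is when to stop, and they propose stopping when the maximum of EI is less than a constant $\kappa$.

The two questions are linked, because the stopping condition is itself a global optimization. An inexact maximizer that misses the best query wastes one evaluation. One that wrongly reports a small maximum ends the search. It therefore matters whether the condition can be checked, and whether any efficient rule can recognize that enough data have been collected.

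We answer both questions in the negative.

- The stopping condition is intractable for all the usual isotropic kernels (Theorems 3 and 4). For the kernel in the experiments of Nguyen et al., where $\kappa=10^{-9}$, one cannot efficiently decide whether the maximum of EI is above $0.11$ or below $10^{-10}$.
- Every correct and efficient stopping rule must sometimes spend a large power of $d$ in evaluations when none is needed (Theorem 5).
- This cost is close to that of starting again with no data, which can be done in polynomial time without an optimization oracle (Theorem 10).

The main tool is Lemma 8. It shows that, by choosing the design, one can make the posterior variance approximate the probability of any efficiently testable monotone property of a random sample drawn from the squared coordinates of $x$. The kernel need not be smooth.

## 2. Bayesian Optimization

We maximize $f$ over $[0,1]^d$ from observations $y_i=f(x_i)+\epsilon_i$. The noise variables are independent $\mathcal N(0,\lambda)$, with $\lambda>0$ fixed and rational. A *design* is a finite list of rational points of the cube, with repetitions allowed. We use the rescaling $x\mapsto(2x-\mathbf 1)/\sqrt d$, so that the domain becomes
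$$\mathcal X=[-d^{-1/2},d^{-1/2}]^d$$
and its vertices have norm one. The kernel is
$$k(x,x')=\int e^{-s|x-x'|^2/2}\,\nu(ds),$$
where $\nu$ is a fixed probability measure on $(0,\infty)$.

By Schoenberg (1938), this covers every normalized continuous isotropic kernel that is valid in all dimensions and vanishes at infinity. Examples are the squared exponential (SE), Matérn and rational quadratic kernels. In the original coordinates the length scale is proportional to $\sqrt d$, as in Nguyen et al. (2017) and Hvarfner et al. (2024). The kernel $\exp(-\|x-x'\|^2/d)$ of Nguyen et al. corresponds to a point mass at $s=1/2$.

Constants and degrees of polynomials may depend on $\nu$, $\lambda$ and the stated parameters, but never on $d$.

**Features and samples.** Fix an orthonormal basis $e_1,\dots,e_d$ and write $u_i=u_i(x)=\langle e_i,x\rangle$. Define $\varphi(x)\in L^2(\nu;\ell^2(\mathbb N^d))$ by
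$$\varphi(x)(s,\beta)=e^{-s|x|^2/2}\,s^{|\beta|/2}\,u^\beta/\sqrt{\beta!}.$$
Then $\langle\varphi(x),\varphi(x')\rangle=k(x,x')$. The unit ball of the reproducing kernel Hilbert space consists of the functions $\langle h,\varphi(\cdot)\rangle$ with $\|h\|\le1$. We write $\mu$ for the posterior mean. The posterior variance is
$$\sigma^2(x)=\min_c\Big\{\big\|\varphi(x)-\textstyle\sum_jc_j\varphi(x_j)\big\|^2+\lambda|c|^2\Big\}.\tag{1}$$

The square of $\varphi(x)$ defines a probability law $\Pr_x$. Under it, $s\sim\nu$ and, given $s$, the $\beta_i$ are independent Poisson variables with means $su_i^2$. For $|x|\le1$ it can also be described as follows. Draw $s\sim\nu$ and $N\sim\mathrm{Poisson}(s)$. Make $N$ independent draws, each equal to $i$ with probability $u_i^2$ and blank otherwise. Then $\beta_i$ counts the draws equal to $i$. The law of $N$ depends only on the kernel, and we put
$$\pi_j=\Pr(N\ge j)>0 .$$

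For $P\subseteq[d]$, write $u^P=\prod_{i\in P}u_i$. Let $\Pi_P$ be the orthogonal projection onto the entries $(s,\beta)$ with $\{i:\beta_i\text{ odd}\}=P$. These projections are mutually orthogonal and sum to the identity. Let $\omega\circ a$ be the point with coordinates $\omega_iu_i(a)$, where $\omega$ is a sign vector. Then
$$\varphi(\omega\circ a)=\sum_P\omega^P\,\Pi_P\varphi(a).\tag{2}$$
Summing the odd and even parts of the exponential series gives, with $a_i=u_i(a)$,
$$\langle\varphi(x),\Pi_P\varphi(a)\rangle=\int e^{-s(|x|^2+|a|^2)/2}\prod_{i\in P}\sinh(su_ia_i)\prod_{i\notin P}\cosh(su_ia_i)\,\nu(ds).\tag{3}$$

## 3. Expected Improvement and Its Stopping Condition

For an incumbent $\xi$ and a standard normal variable $Z$,
$$\alpha^{\rm EI}(x)=\mathbb E\,\big(\mu(x)+\sigma(x)Z-\xi\big)_+ .$$
The stopping condition is $\max_{\mathcal X}\alpha^{\rm EI}<\kappa$. If all observations equal zero, then $\mu\equiv0$ and $y^{\max}=\mu^{\max}=0$. In that case $\alpha^{\rm EI}=\sigma/\sqrt{2\pi}$ for both incumbents, and the upper confidence bound (UCB) is also a multiple of $\sigma$.

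### 3.1. Existing Analyses of Stopping and Acquisition Maximization

The regret of EI under different incumbents was revisited by Wang et al. (2025). Further stopping rules were given by Makarova et al. (2022), Ishibashi et al. (2023), Wilson (2024) and Wang et al. (2026). Tavory and Cohen (2026) discuss certificates that are impossible because the data carry too little information. The obstacle found here arises when the information is present.

Global solvers exist for acquisition functions and posterior means (Xie et al., 2024; Tang et al., 2026), without polynomial time bounds. Kim et al. (2025) bound the regret in terms of the multiplicative accuracy of the acquisition maximizer.

The closest result is that of Wycoff (2026). He reduces MAXCUT to exact maximization of the variance, EI and UCB for a spherical-linear model, and we borrow his step of reducing EI and UCB to the variance. Our results concern the standard nonparametric kernels, exclude approximation, and apply to arbitrary stopping rules. Such gaps cannot occur for a linear kernel. Its variance is a positive semidefinite quadratic form, which can be maximized over the cube within a factor $\pi/2$ (Nesterov, 1998).

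Three further ideas come from elsewhere. Reading squared coordinates as the answers of provers is familiar from quantum proof systems (Aaronson et al., 2009; Harrow and Montanaro, 2013). The correspondence between downward closed families and monomials vanishing on coordinate subspaces is that of Stanley and Reisner. The reduction of high-dimensional kernel regression to low-degree polynomials appears in Ghorbani et al. (2021).

### 3.2. General Stopping Rules

**Definition 1** *A design is $\delta$-sufficient if $\max_{\mathcal X}\sigma\le\delta$ and there is an estimator $\hat f$, based on observations at the design, such that $\Pr(\sup_{\mathcal X}|\hat f-f|\le\delta)\ge1-\delta$ whenever $\|f\|_k\le1$.*

With such a design and unlimited computation, one can stop immediately. Any point within $\delta$ of maximizing $\hat f$ has regret at most $3\delta$, with probability at least $1-\delta$.

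**Definition 2** *An algorithm receives an initial design with its noisy observations, may request further evaluations, and may stop and recommend a point $\hat x$. It is $\varepsilon$-correct if, for every $d$, every initial design and every $\|f\|_k\le1$,*
$$\Pr\big(\text{it stops and }f(\hat x)<\max\nolimits_{\mathcal X} f-\varepsilon\big)\le1/3 .$$
*It is efficient if each decision takes time polynomial in $d$, the bit length of the initial design and the number of evaluations so far. It may be randomized, and it reads the observations bit by bit.*

## 4. Hardness of the Stopping Condition

The exponential time hypothesis (ETH) states that 3SAT on $n$ variables needs time $2^{\Omega(n)}$. Randomized ETH makes the same statement for bounded-error algorithms. We first state the main theorems.

**Theorem 3** *Assume ETH. For every kernel of Section 2 and every $0<\delta<\sqrt{\pi_2}/2$, no polynomial-time algorithm distinguishes designs with*
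$$\max_{\mathcal X}\sigma\ge\sqrt{\pi_2}-\delta\qquad\text{from designs with}\qquad\max_{\mathcal X}\sigma\le\delta .$$
*Hence the maximum of UCB, or of EI over either incumbent, cannot be approximated within any constant factor.*

For the kernel of Nguyen et al., $\pi_2=1-\frac32e^{-1/2}>0.09$, which gives the numbers in the introduction. For any kernel, $\pi_2\to1$ as the constant in the length scale decreases. The gap then approaches the whole range of $\sigma$.

**Theorem 4** *The following problems are NP-hard.*

1. *For any kernel of Section 2 and any sufficiently small fixed $\kappa>0$: to distinguish $\max\alpha^{\rm EI}\ge2\kappa$ from $\max\alpha^{\rm EI}\le\kappa/2$, with incumbent $y^{\max}$.*
2. *For the SE kernel with any fixed $s$: to approximate the maximum of $\sigma$, EI or UCB within any constant factor.*
3. *For any $\delta\in(0,1/2)$ and the SE kernel with any fixed $s\ge s_0(\delta)$: to distinguish $\max\sigma\ge1-\delta$ from $\max\sigma\le\delta$.*

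**Theorem 5** *Assume randomized ETH, and fix any kernel of Section 2. Let $J\ge2$ be an integer, $0<\varepsilon<\sqrt{\pi_J}$, $0<J'<J$ and $\delta\in(0,1)$. For every efficient $\varepsilon$-correct algorithm and infinitely many $d$, there is a $\delta$-sufficient initial design of size polynomial in $d$ with the following property. When $f\equiv0$, the algorithm requests more than $d^{J'}$ further evaluations with probability greater than $1/2$.*

The proofs use three known results. A *free game* is a table $R:I\times I'\times A\times A'\to\{0,1\}$. Two players receive independent uniform questions $i\in I$ and $i'\in I'$, and answer separately with $a\in A$ and $a'\in A'$. The value of the game is the largest achievable probability that $R(i,i',a,a')=1$. Randomized answers do not increase it.

**Lemma 6**

*(a) (Aaronson et al., 2014.) Under ETH, for every fixed $\theta\in(0,1)$, no polynomial-time algorithm distinguishes free games of value $1$ from those of value at most $\theta$. Under randomized ETH, the same holds for bounded-error algorithms.*

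*(b) (Guruswami, 2004; Spielman and Zhang, 2022, Lemma 3.2.) Consider systems of equations $z_i+z_j+z_k+z_l=0$, each in four distinct $\pm1$ variables, with every variable in at most three equations. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least a fraction $\gamma_0$ of the equations.*

*(c) (Alon et al., 1992.) In time polynomial in $m$ and $1/\zeta$, one can construct a multiset $W\subseteq\{\pm1\}^m$ of bias $\zeta$. This means that the average of $w^V$ over $W$ has absolute value at most $\zeta$ for every nonempty $V\subseteq[m]$.*

The next lemma approximates $\varphi(x)$ by parity components of other points of nearly the same norm. It is proved in Appendix A.

**Lemma 7** *Fix an integer $K\ge1$ and $0<c\le t\le1$. Let $\mathcal P$ be a family of subsets of $[d]$ of size at most $K$. For each $P\in\mathcal P$, let $a_P$ be a point with coordinates in $[0,1/\sqrt m]$. Suppose that $m$ of them equal $t/\sqrt m$, at most $K$ others are nonzero, and those indexed by $P$ are at least $c/\sqrt m$. Put $r_P(x)=u(x)^P/u(a_P)^P$. Then for $|x|=t$,*
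$$\Big\|\varphi(x)-\sum_{P\in\mathcal P}r_P(x)\,\Pi_P\varphi(a_P)\Big\|^2\le1-\Pr\nolimits_x\big(\beta=\mathbf 1_P\text{ for some }P\in\mathcal P\big)+o(1).$$
*The error term tends to zero as $m\to\infty$, at a rate depending only on $\nu,K,c,t$.*

Now let $b_1,\dots,b_m\in\mathbb Q^m$ be orthogonal, with $\frac12\le|b_i|\le1$. Put $d=2m$ and use the orthonormal basis
$$e_i=\frac{(b_i,b_i)}{\sqrt2\,|b_i|},\qquad e_{m+i}=\frac{(\mathbf 1_{\{i\}},-\mathbf 1_{\{i\}})}{\sqrt2},\qquad i\in[m].$$
The last $m$ directions let us place design points at any radius while keeping their first $m$ coordinates sparse. For a nonempty family $\Lambda$ of subsets of $[m]$ that is closed under taking subsets, define
$$V_\Lambda(x)=\Pr\nolimits_x\big(\operatorname{supp}\beta\cap[m]\notin\Lambda\big).$$

**Lemma 8** *For every $\delta\in(0,1)$ there is $\rho>0$ such that the following holds. Suppose that each $b_i$ has at most $\rho m$ nonzero entries and that membership in $\Lambda$ can be tested in polynomial time. Then one can construct in polynomial time a design such that*
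$$\sqrt{V_\Lambda(x)}\le\sigma(x)\le\sqrt{V_\Lambda(x)}+\delta\qquad\text{for all }x\in\mathcal X .$$
*Every design point $z$ satisfies $\{i\le m:u_i(z)\ne0\}\in\Lambda$. There is also an estimator such that, for each $\|f\|_k\le1$, with probability at least $1-\delta$, we have $|\hat f-f|\le\sqrt{V_\Lambda}+\delta$ throughout $\mathcal X$.*

**Proof** *The design.* Take a positive rational $\zeta\le\delta/6$. Choose $K\ge1$ with $\pi_{K+1}\le\zeta^2$. Choose $\eta\le1/2$, the reciprocal of an integer, such that $|x-x'|\le\eta$ implies $\|\varphi(x)-\varphi(x')\|\le\zeta$. Put
$$c=\eta/(2K),\qquad H=(d+1)^K(m/c)^K,$$
and let $W\subseteq\{\pm1\}^m$ have bias $\zeta/H$.

Take the origin and all points
$$z=d^{-1/2}(g+tw,\;g-tw),\qquad g=\frac\eta K\sum_{i\in T}\omega_ib_i,$$
where $t\in\{\eta,2\eta,\dots,1-\eta\}$, $T\in\Lambda$, $|T|\le K$, $\omega\in\{\pm1\}^T$ and $w\in W$. These points lie in $\mathcal X$ because $\|g\|_\infty\le\eta$. Their number $n_0$ is polynomial in $m$. Repeat each of them $L=2+\lceil n_0\lambda H^2/\zeta^3\rceil$ times.

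The nonzero coordinates of $z$ are
$$u_i(z)=\frac{\omega_i\eta|b_i|}{K\sqrt m}\quad(i\in T),\qquad u_{m+j}(z)=\frac{tw_j}{\sqrt m}\quad(j\in[m]).\tag{4}$$

*Lower bound.* Let $E=\{(s,\beta):\operatorname{supp}\beta\cap[m]\notin\Lambda\}$. By (4) and downward closure, every $\varphi(z)$ vanishes on $E$. So (1) gives
$$\sigma^2(x)\ge\|\mathbf 1_E\,\varphi(x)\|^2=V_\Lambda(x).$$

*Approximation on the spheres.* Let $x\in\mathcal X$ have norm $t\in\{\eta,\dots,1-\eta\}$. Put
$$\mathcal P=\{P\subseteq[d]:|P|\le K,\ P\cap[m]\in\Lambda\}.$$
Let $a_P$ have the coordinates (4) with $T=P\cap[m]$ and all signs positive. These points satisfy the conditions of Lemma 7.

The sparsity assumption forces $m\ge1/\rho$. Each $e_i$ is then supported on at most $\rho d$ standard coordinates, so $u_i(x)^2\le\rho$. Two given draws are therefore equal and nonblank with probability at most $\rho$. It follows that the right side in Lemma 7 is at most $V_\Lambda(x)+\zeta^2+K^2\rho+o(1)$. For $\rho$ small enough,
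$$\Big\|\varphi(x)-\sum_Pr_P(x)\Pi_P\varphi(a_P)\Big\|\le\sqrt{V_\Lambda(x)}+2\zeta,\qquad\sum_P|r_P(x)|\le H .$$

Let $\psi_P$ be the average of $\bar\omega^P\varphi(\bar\omega\circ a_P)$ over $\bar\omega\in\{\pm1\}^T\times W$. This is a signed average of features of design points. In the expansion (2), only sets $P'$ inside the support of $a_P$ contribute. The term $P'=P$ has coefficient one in $\psi_P$, and every other coefficient has absolute value at most $\zeta/H$. By orthogonality,
$$\|\psi_P-\Pi_P\varphi(a_P)\|\le\zeta/H .$$
Replacing each $\Pi_P\varphi(a_P)$ by $\psi_P$ thus adds at most $\zeta$ to the error.

*Approximation everywhere.* Shrink an arbitrary $x\in\mathcal X$ towards the origin until its norm lies in $\{0,\eta,\dots,1-\eta\}$. It stays in $\mathcal X$ and moves by at most $\eta$. Both $\varphi(x)$ and $\sqrt{V_\Lambda(x)}=\|\mathbf 1_E\varphi(x)\|$ change by at most $\zeta$. The origin is itself a design point. So every $x\in\mathcal X$ has weights $c_j(x)$ on the $n_0$ points $z_j$ with
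$$\Big\|\varphi(x)-\sum_jc_j(x)\varphi(z_j)\Big\|\le\sqrt{V_\Lambda(x)}+5\zeta,\qquad\sum_j|c_j(x)|\le H .$$

*Noise.* Split each weight equally among the $L$ repetitions. The penalty in (1) is then at most $\lambda H^2/L\le\zeta^2$, which proves the upper bound on $\sigma$.

Finally, put $\hat f(x)=\sum_jc_j(x)\bar y_j$, where $\bar y_j$ is the mean observation at $z_j$. By Chebyshev's inequality and a union bound, $|\bar y_j-f(z_j)|\le\zeta/H$ for all $j$ with probability at least $1-\zeta$. On this event, $|\hat f-f|\le\sqrt{V_\Lambda}+6\zeta$ everywhere. ∎

We next encode a game. The box constraint makes the questions uniform, and a Hadamard basis lets a vertex select any answer.

**Lemma 9** *For every $\delta\in(0,1)$ there are $\theta>0$ and $r_0$ with the following property. From a free game with $M$ table entries and an integer $r\ge r_0$, one can construct a design in time polynomial in $M$ and $r$. Its dimension is $d=2qB$, with $q\ge r$ and $B\le4M$.*

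1. *If the game has value at most $\theta$, the design is $\delta$-sufficient.*
2. *If the game has value $1$, there is a set $S$ of $q$ basis indices such that every design point has at most one nonzero coordinate in $S$. Moreover, $x_\omega=q^{-1/2}\sum_{j\in S}\omega_je_j$ lies in $\mathcal X$ for every $\omega\in\{\pm1\}^S$.*

**Proof** Let $B$ be the least power of four with $B\ge|A||A'|$. Put $q=r|I||I'|$ and $m=qB$. Split $[m]$ into $q$ blocks of size $B$, and label the blocks by question pairs, using each pair $r$ times.

On each block, take as the vectors $b_j$ the rows of a Hadamard matrix divided by $\sqrt B$. Label these rows by answer pairs so that every pair occurs. Each index $j\le m$ now has labels $i_j,i'_j,a_j,a'_j$. Let $\Lambda$ consist of the sets that contain no distinct $j,l$ with
$$R(i_j,i'_l,a_j,a'_l)=1.\tag{5}$$
Apply Lemma 8 with accuracy $\delta/2$. Each $b_j$ has $m/q$ nonzero entries, so the sparsity assumption holds if $r_0$ is large.

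For part 1, fix $x\in\mathcal X$. By Bessel's inequality, the numbers $u_j(x)^2$ in one block sum to at most $2B/d=1/q$. Increase them to numbers $p_j$ that sum to exactly $1/q$ in each block.

For $j\sim p$, both $i_j$ and $i'_j$ are uniform. The law of $a_j$ given $i_j$ is a randomized strategy for the first player, and the law of $a'_j$ given $i'_j$ is one for the second. For independent $j,l\sim p$, the probability of (5) is the winning probability of these strategies, so it is at most $\theta$. A union bound over ordered pairs of draws gives, for every $K$,
$$V_\Lambda(x)\le\pi_{K+1}+K^2\theta .$$
Choose $K$ and then $\theta$ to make this at most $\delta^2/4$. Lemma 8 shows that the design is $\delta$-sufficient.

For part 2, fix perfect strategies. Let $S$ contain one index from each block, labelled by the answers these strategies give to the questions of that block. Any two elements of $S$ satisfy (5), so a member of $\Lambda$ contains at most one of them. Every standard coordinate of $x_\omega$ has absolute value $(2qB)^{-1/2}=d^{-1/2}$, so $x_\omega$ is a vertex of $\mathcal X$. ∎

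We can now prove the main theorems.

**Proof of Theorem 3** Apply Lemma 9 with $r$ a large constant. If the game has value at most $\theta$, then $\max\sigma\le\delta$.

Suppose it has value $1$. The features of all design points vanish wherever $\operatorname{supp}\beta$ contains two elements of $S$. Under $\Pr_{x_\omega}$ the draws are uniform on $S$, so (1) gives $\sigma^2(x_\omega)\ge(1-1/q)\pi_2$. For large $r$ this is at least $(\sqrt{\pi_2}-\delta)^2$. Lemma 6(a) gives the first claim. For the second, set all observations to zero and take $\delta$ small. ∎

**Proof of Theorem 4** Take $r$ disjoint copies of a system from Lemma 6(b), after deleting unused variables. Let $m$ be the total number of variables and $D$ the coefficient matrix. It has at least $m/4$ rows, and $\|D\|^2\le4\cdot3=12$.

Within each copy, compute rational orthogonal bases of the null space and the row space. Rescale the vectors by powers of two to have norms in $[\frac12,1]$. These are the $b_i$, and each has at most $m/r$ nonzero entries. Let $U\subseteq[m]$ index the null space vectors. For a fixed integer $J\ge1$, put
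$$\Lambda=\{T:|T\cap U|<J\}.$$

For $x=d^{-1/2}(x',x'')\in\mathcal X$, put $z=(x'+x'')/2\in[-1,1]^m$. Then
$$w(x):=\sum_{i\in U}u_i(x)^2=\frac{|\mathrm{Proj}_{\ker D}\,z|^2}m .$$
If the system is satisfiable, some $x$ has $w(x)=1$. In the other case of Lemma 6(b), every sign vector $z$ has $|Dz|^2\ge\gamma_0m$. Its squared distance from $\ker D$ is therefore at least $\gamma m$, where $\gamma=\gamma_0/12$. By convexity, $w\le1-\gamma$ on all of $\mathcal X$.

Define $Q_J(w)=\int\Pr(\mathrm{Poisson}(sw)\ge J)\,\nu(ds)$. In the second case, $V_\Lambda\le Q_J(1-\gamma)$ everywhere. In the first, at the point with $w(x)=1$, the first $J$ draws are distinct with probability at least $1-J^2/r$. So $\max V_\Lambda\ge(1-J^2/r)Q_J(1)$. By Lemma 8, for every fixed $\delta'>0$ and a large constant $r$, the two cases are mapped to designs with
$$\max\sigma\ge\sqrt{Q_J(1)}-\delta'\qquad\text{and}\qquad\max\sigma\le\sqrt{Q_J(1-\gamma)}+\delta',\tag{6}$$
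respectively.

For part 1, take $J=1$. The function $Q_1$ is strictly increasing, so for small $\delta'$ the bounds in (6) are constants $\sigma_1>\sigma_0>0$. Give two repetitions of the origin the values $\Delta$ and $-\Delta$, and set all other observations to zero. Then $\mu\equiv0$ and $y^{\max}=\Delta$, so
$$\alpha^{\rm EI}(x)=\tau(\sigma(x),\Delta),\qquad\tau(\sigma,\Delta)=\mathbb E(\sigma Z-\Delta)_+ .$$
The function $\tau$ increases in $\sigma$ and decreases continuously to zero in $\Delta$, with $\log\tau\sim-\Delta^2/(2\sigma^2)$. Choose a rational $\Delta$ with $\kappa/4\le\tau(\sigma_0,\Delta)\le\kappa/2$. As $\kappa\to0$, we have $\Delta\to\infty$ and $\tau(\sigma_1,\Delta)/\tau(\sigma_0,\Delta)\to\infty$. Hence $\tau(\sigma_1,\Delta)\ge2\kappa$ for small $\kappa$.

For part 2, termwise comparison gives $Q_J(1-\gamma)\le e^{\gamma s}(1-\gamma)^JQ_J(1)$. Take $J$ large, then $\delta'$ small, and set all observations to zero.

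For part 3, take $J=\lceil(1-\gamma/2)s\rceil$. Chebyshev's inequality gives $Q_J(1)\to1$ and $Q_J(1-\gamma)\to0$ as $s\to\infty$. ∎

**Proof of Theorem 5** Apply Lemma 9 with $r=r_0M^C$, where $C$ is an integer with $C(J-J')>J'$. Put $T=\lfloor d^{J'}\rfloor$. As $M\to\infty$, we have $q\to\infty$ and $T=o(q^J)$. Let $p_0$ be the probability that, for $f\equiv0$, the algorithm stops after at most $T$ further evaluations. We claim that $p_0\le1/3+o(1)$ if the game has value $1$.

Let $E$ be the set of $(s,\beta)$ with $\beta=\mathbf 1_P$ for some $P\subseteq S$ with $|P|\ge J$. Put $a^2=\Pr_{x_\omega}(E)$. This is the probability that $N\ge J$ and $N$ uniform draws from $S$ are distinct. It does not depend on $\omega$, and it tends to $\pi_J>\varepsilon^2$. Define
$$f_\omega(x)=a^{-1}\langle\mathbf 1_E\,\varphi(x_\omega),\varphi(x)\rangle .$$
Then $\|f_\omega\|_k\le1$ and $f_\omega(x_\omega)=a$. Since $J\ge2$, the function $f_\omega$ vanishes on the initial design.

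Write $a^{-1}\mathbf 1_E\varphi(x_\omega)=\sum_P\omega^Ph_P$, where $h_P$ is supported on $\{\beta=\mathbf 1_P\}$ and does not depend on $\omega$. For $|P|=p\in[J,q]$,
$$\|h_P\|^2=\frac{\Pr(N=p)\,p!}{a^2q^p}\le\frac{J!}{a^2q^J}.$$
The $h_P$ have disjoint supports. So for uniform $\omega$ and every $x$,
$$\mathbb E_\omega f_\omega(x)^2=\sum_P\langle h_P,\varphi(x)\rangle^2\le\frac{J!}{a^2q^J}.\tag{7}$$

Let $\mathbb P_0$ and $\mathbb P_\omega$ be the laws of the run under $0$ and $f_\omega$, cut off if it requests evaluation $T+1$. The initial observations have the same law under both. The chain rule and (7) give
$$\mathbb E_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\frac{T\,J!}{2\lambda a^2q^J}=o(1).$$
By Pinsker's inequality, the mean total variation distance is also $o(1)$.

Let $\mathcal B_\omega$ be the event that the algorithm stops within $T$ evaluations and $f_\omega(\hat x)<a-\varepsilon$. Correctness gives $\mathbb P_\omega(\mathcal B_\omega)\le1/3$. Markov's inequality and (7) give $\mathbb E_\omega\mathbb P_0(\mathcal B_\omega)\ge p_0-o(1)$. This proves the claim.

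If the theorem failed, then $p_0\ge1/2$ for all large games of value at most $\theta$, because their designs are $\delta$-sufficient. The truncated run under $f\equiv0$ needs only Gaussian noise to polynomially many bits. It can therefore be simulated in polynomial time with negligible error in distribution. Repeated simulation would distinguish value $1$ from value at most $\theta$, contradicting Lemma 6(a). ∎

## 5. An Efficient Algorithm That Discards the Data

We now compare the cost in Theorem 5 with the cost of starting again.

**Theorem 10** *For every kernel of Section 2, every integer $J\ge1$ and every $\varepsilon>2\sqrt{\pi_{J+1}}$, there is an $\varepsilon$-correct algorithm that ignores the initial data, always stops after $O(d^{J+1})$ evaluations, and runs in time polynomial in $d$.*

The algorithm finds a bounded number of linear statistics that nearly determine $f$ on each sphere. Such dimension reduction is the basis of approximation schemes for explicitly given objectives (Frieze and Kannan, 1999) and for product state learning (Bakshi et al., 2024). Huang et al. (2021) use gradient estimates for polynomial bandits. The constants $\eta,L,C,\chi,n_2$ below are chosen in the proof.

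---

**Algorithm 1** Optimization without an acquisition maximizer.

1. For each $t\in\{\eta,2\eta,\dots,1-\eta\}$ and $l\in[L]$, draw $w$ uniformly from $\{\pm1\}^d$ and perform steps 2 and 3.
2. For each $\varrho\in\{\frac1{2J},\frac2{2J},\dots,\frac12\}$, draw $n_1=Cd^{J+1}$ sign vectors $w'$ with independent entries and mean $\varrho w$. Observe $y$ at each point $tw'/\sqrt d$. Let $Y(\varrho)$ be the average of $y\,(w'-\varrho w)/(1-\varrho^2)$.
3. Solve the $J$ equations $Y(\varrho)=\sum_{p=1}^J\varrho^{p-1}d^{-p/2}\,\hat v_{t,l,p}$ for the vectors $\hat v_{t,l,p}$.
4. Call the list of $|x|^2$ and all $\langle\hat v_{t,l,p},x\rangle$ the *sketch* of $x$. Find $O(1)$ candidates in $\mathcal X$ such that the sketch of every $x\in\mathcal X$ is within $2\chi$, entrywise, of the sketch of a candidate.
5. Evaluate each candidate $n_2$ times, and recommend the one with the largest average.

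---

**Proof** Write $f=\langle h,\varphi(\cdot)\rangle$ with $\|h\|\le1$, using the standard basis. Put $\zeta=(\varepsilon-2\sqrt{\pi_{J+1}})/7$. Choose $\eta\le1/2$, the reciprocal of an integer, such that $|x-x'|\le2\eta$ implies $\|\varphi(x)-\varphi(x')\|\le\zeta$. For bounded $d$ it suffices to apply step 5 to an $\eta$-net, so assume that $d$ is large.

*Polynomial approximation.* Fix $t$ and put $a=t\mathbf 1/\sqrt d$. Let $F$ be the multilinear polynomial that equals $f(tw/\sqrt d)$ at each $w\in\{\pm1\}^d$, and let $F_p$ be its part of degree $p$. By (2), its coefficients are $\hat F(P)=\langle h,\Pi_P\varphi(a)\rangle$. Define $G_t(x)=\sum_{p=0}^JF_p(\sqrt d\,x/t)$. Lemma 7, with $m=d$, $K=J$ and all sets of size at most $J$, gives
$$|f(x)-G_t(x)|\le\sqrt{\pi_{J+1}+J^2/d+o(1)}\le\sqrt{\pi_{J+1}}+\zeta\qquad(x\in\mathcal X,\ |x|=t).\tag{8}$$

By (3), $\|\Pi_P\varphi(a)\|^2$ depends only on $|P|$ and is nonincreasing in $|P|$. These numbers sum to one, and $\sum_P\|\Pi_Ph\|^2\le1$. Therefore
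$$\sum_{|P|\ge p}\hat F(P)^2\le\binom dp^{-1}.\tag{9}$$

*The relevant directions.* For $1\le p\le J$ and uniform $w$, put $v_p=d^{p/2}\nabla F_p(w)$ and $\Gamma_p=\mathbb E\,v_pv_p^\top$. By (9), $\operatorname{tr}\Gamma_p\le J^{J+1}$. For $z\in\mathbb R^d$,
$$z^\top\Gamma_pz=d^p\sum_{|P|=p-1}\Big(\sum_{i\notin P}z_i\hat F(P\cup\{i\})\Big)^2 .$$
For $|x|\le1$ we have $\sum_{|P|=p-1}(x^P)^2\le1$. The Cauchy–Schwarz inequality then bounds the derivative of $F_p(\sqrt d\,x/t)$ along $z$ by $t^{-p}(z^\top\Gamma_pz)^{1/2}$. So for $x,x'$ in the unit ball,
$$|G_t(x)-G_t(x')|\le\eta^{-J}\sum_{p=1}^J\big((x-x')^\top\Gamma_p(x-x')\big)^{1/2}.\tag{10}$$

*Estimation.* By multilinearity, the mean of $Y(\varrho)$ given $w$ is
$$\nabla F(\varrho w)=\sum_{p\ge1}\varrho^{p-1}\nabla F_p(w),$$
and its mean squared deviation is $O(d/n_1)$. By orthogonality and (9), the terms with $p>J$ have mean squared norm
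$$\sum_{|P|>J}|P|\,\varrho^{2|P|-2}\hat F(P)^2=O(d^{-J-1}).$$
Step 3 inverts a fixed Vandermonde matrix, so $\mathbb E|\hat v_{t,l,p}-v_p|^2=O(1/C+1/d)$.

Bonami's lemma states that $\mathbb Eg^4\le9^j(\mathbb Eg^2)^2$ for a polynomial $g$ of degree $j$ in uniform signs (O'Donnell, 2014). Applied to each coordinate, together with Minkowski's inequality, it gives $\mathbb E|v_p|^4=O(1)$. Hence $\hat\Gamma_p=L^{-1}\sum_l\hat v_{t,l,p}\hat v_{t,l,p}^\top$ satisfies, in Frobenius norm,
$$\mathbb E\|\hat\Gamma_p-\Gamma_p\|=O(L^{-1/2}+C^{-1/2}+d^{-1/2}).$$

Put $\iota=\zeta\eta^J/(3J)$. Choose $L$ and $C$ so that, with probability at least $5/6$, all these errors are at most $\iota^2$, for every $t$ and $p$. We work on this event. All the vectors $\hat v$ then have norm at most $R_0=(L(J^{J+1}+\iota^2))^{1/2}$. If this norm bound fails, the algorithm stops and recommends the origin.

If $x,x'$ are in the unit ball and $|\langle\hat v,x-x'\rangle|\le\iota$ for all $\hat v$, each quadratic form in (10) is at most $5\iota^2$. In that case
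$$|G_t(x)-G_t(x')|\le\zeta\qquad\text{for every }t.\tag{11}$$

*The candidates.* Choose $\chi>0$ with $\sqrt{2\chi}\le\eta$ and $2\chi+R_0\sqrt{2\chi}\le\iota$. The sketch has $O(1)$ entries and is a sum of $d$ contributions, one from each $x_i$. All partial sums are bounded.

Restrict each $x_i$ to multiples of $d^{-3/2}$, and round each contribution to multiples of $d^{-2}$. This changes the sketch by $O(1/d)$. Process the coordinates in order, keeping one partial point for each attainable rounded partial sum. There are polynomially many such sums, so this takes polynomial time. Finally, keep one point for each occupied cell of side $\chi$ in sketch space. For large $d$ this implements step 4.

*The regret.* Let $x^*$ maximize $f$, and let $\tilde x$ be a candidate whose sketch is within $2\chi$ of that of $x^*$. Their norms differ by at most $\sqrt{2\chi}$. Let $t$ be the largest element of $\{0,\eta,\dots,1-\eta\}$ that exceeds neither norm, and shrink both points to norm $t$. Each moves by at most $2\eta$, so each value of $f$ changes by at most $\zeta$.

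If $t=0$, the shrunken points coincide. Otherwise their inner products with each $\hat v$ differ by at most $2\chi+R_0\sqrt{2\chi}\le\iota$, so (8) and (11) apply. In both cases,
$$f(x^*)-f(\tilde x)\le2\sqrt{\pi_{J+1}}+5\zeta .$$
For a large constant $n_2$, all averages in step 5 are accurate to $\zeta$ with probability at least $5/6$. The regret is then at most $2\sqrt{\pi_{J+1}}+7\zeta=\varepsilon$. ∎

To compare the two bounds, take the kernel of Nguyen et al. and any $\varepsilon<0.3$. Let $J\ge2$ be the largest integer with $\pi_J>\varepsilon^2$. Since $\pi_{j+1}\le\pi_j/(2j+2)$, we have $2\sqrt{\pi_{J+2}}<\varepsilon$. For small $\delta$, the worst-case number of further evaluations is as follows.

| Initial data | Computation | Further evaluations |
|---|---|---|
| $\delta$-sufficient | unlimited | $0$ |
| $\delta$-sufficient | efficient | more than $d^{J'}$ for every $J'<J$ (under randomized ETH) |
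| none | efficient | $O(d^{J+2})$ |

The last entry improves to $O(d^{J+1})$ on the nonempty interval $2\sqrt{\pi_{J+1}}<\varepsilon<\sqrt{\pi_J}$. The same table holds for every SE kernel once $\varepsilon$ is small, because $\pi_{j+1}\le s\pi_j/(j+1)$.

## 6. Conclusion

Under standard complexity assumptions, the stopping condition for EI cannot be checked even approximately for the usual isotropic kernels. Every efficient rule with a guarantee over the unit ball of the function space meets the same obstacle. For the SE kernel, data that settle the problem can leave such a rule with nearly the evaluation exponent of a fresh start.

These are worst-case results. The hard designs have polynomial size with a degree that depends on $\delta$, and we do not claim that EI produces them from a benign initial design. Theorem 5 does not cover rules whose guarantee holds only on average over a prior. Algorithm 1 is a benchmark for the lower bound and is not intended for practical use. Two questions remain open: whether the full gap of Theorem 3 is NP-hard for Matérn kernels, and what the exact exponent is between Theorems 5 and 10.

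## Appendix A. Proof of Lemma 7

For $v>0$, put $M_p(v)=\int s^pe^{-sv}\nu(ds)$. This function is finite, continuous and decreasing. For $|P|=p$ and $|x|=t$,
$$\Pr\nolimits_x(\beta=\mathbf 1_P)=(u^P)^2M_p(t^2).$$
Since the projections are orthogonal, the squared error in the lemma equals
$$1-2\sum_Pr_P\langle\varphi(x),\Pi_P\varphi(a_P)\rangle+\sum_Pr_P^2\,\|\Pi_P\varphi(a_P)\|^2 .\tag{12}$$

Fix $P$ and write $a_i=u_i(a_P)$. We have $|a_P|^2\le t^2+K/m$. Using $u_i\sinh(su_ia_i)\ge su_i^2a_i$ and $\cosh\ge1$ in (3) gives
$$r_P\langle\varphi(x),\Pi_P\varphi(a_P)\rangle\ge(u^P)^2M_p(t^2+K/m)=(u^P)^2\big(M_p(t^2)-o(1)\big).$$

Applying (3) with $x=a_P$ gives
$$\frac{\|\Pi_P\varphi(a_P)\|^2}{\prod_{i\in P}a_i^2}=\int\prod_{i\in P}\frac{\tanh(sa_i^2)}{a_i^2}\prod_{i=1}^d\frac{1+e^{-2sa_i^2}}2\,\nu(ds)\le\int\min\Big(s,\frac m{c^2}\Big)^p\Big(\frac{1+e^{-2st^2/m}}2\Big)^m\nu(ds).$$
The last integrand converges pointwise to $s^pe^{-st^2}$.

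To dominate it, note that $y\mapsto\log\frac{1+e^{-2y}}2$ is convex and decreasing, vanishes at $0$, and is less than $-1/2$ at $1$. It is therefore at most $-\min(y,1)/2$. With $s'=\min(s,m)$, the integrand is at most $(s'/c^2)^pe^{-s't^2/2}$, which is bounded independently of $s$ and $m$. Dominated convergence gives
$$r_P^2\,\|\Pi_P\varphi(a_P)\|^2\le(u^P)^2\big(M_p(t^2)+o(1)\big).$$

Both error terms depend only on $\nu,K,c,t$ and $m$. Also $\sum_P(u^P)^2\le\prod_i(1+u_i^2)\le e$. Substituting the two estimates into (12) proves the lemma. ∎
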